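\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Optimal Recovery of Sparse Signals by Convex Likelihood Maximization under Poisson-Gaussian Noise, Saturation and Blooming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for saturated compressive measurements treat each measurement as clipped on its own. In an image sensor, the charge that a saturated pixel cannot hold may spill into other pixels, which can saturate in turn. This effect, called blooming, corrupts the unsaturated measurements, makes the measurements dependent, and turns the likelihood into a sum over exponentially many overflow histories. In this paper, we prove that the exact negative log-likelihood is nevertheless convex, under Poisson-Gaussian noise and quantization, for every Markovian pattern of overflow. We show that it can be minimized in randomized polynomial time, and that it has a restricted strong convexity property governed by the vectors that are harmonic on the saturated pixels. For random masks and dominant photon noise, the $\ell_1$-penalized estimator then has squared error of order $\tau s\log(en/s)/m$, where $\tau$ is the pixel capacity, at exposures up to any fixed fraction of the capacity of the whole array. We prove a matching lower bound. We also show that likelihood maximization becomes NP-hard if the converter clips before the pixels are full. The special case without overflow answers a question of Banerjee, Srivastava and Rajwade.
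\end{abstract}

\section{Introduction}
A compressive camera records an $s$-sparse or weakly sparse signal $x\in\R^n$ through $m\ll n$ light intensities $\mu=Ax+b$. The entries of $A\in[0,1]^{m\times n}$ are mask transmittances, and $b$ is a known background. Each intensity is measured by collecting electrons in a well of finite capacity. A longer exposure reduces the relative noise but saturates more wells.

Banerjee, Srivastava and Rajwade \cite{BSR} proposed to handle saturation by penalized likelihood maximization (\textsc{LM}). They considered independently clipped Gaussian measurements, proved convexity of the cost function, and gave an error bound. They left two directions open: convexity when saturation is combined with the Poisson-Gaussian-quantization noise of imaging systems, and lower bounds on the error.

Once saturation is modelled at the level of electrons, one has to say where the excess electrons go. Unless they are drained, they enter other wells \cite{Janesick}. This is \emph{blooming}, the cause of the streaks around bright objects in CCD images. An unsaturated reading may then contain charge from far away, and discarding the saturated readings does not remove the corruption.

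\textbf{Problem statement:} We study the following forward model, for $\mu\in(0,\infty)^m$ and $\tau>0$.
\begin{enumerate}
\item During the time interval $[0,1]$, electrons are created at the pixels by independent Poisson processes of rates $\mu_i$. The number created at pixel $i$ is $K_i\sim\mathrm{Poisson}(\mu_i)$.
\item Well $i$ has an independent offset $\eta_i\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$. When it holds $N_i$ electrons, it is \emph{full} if $N_i+\eta_i\ge\tau$. We condition on $\eta_i<\tau$, so that no well starts full.
\item An electron at a well that is not full stays there. An electron at a full well $i$ moves instantly to well $j$ with probability $P_{ij}$, or is lost with probability $1-\sum_jP_{ij}$. This is repeated until it stays or is lost.
\item At time $1$ the outputs are $y_i=\min(N_i+\eta_i,\tau)$. We observe the saturated set $S=\{i:y_i=\tau\}$. For $i\notin S$ we observe the bin $B_i\ni y_i$ of a fixed partition of $(-\infty,\tau)$ into intervals of positive length at most $q$. Without quantization, $q=0$ and $B_i=\{y_i\}$.
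\end{enumerate}
The \emph{overflow matrix} $P$ is known. It may be any substochastic matrix with $P^k\to0$. This covers spilling along columns, spilling in two dimensions, and imperfect drains. The choice $P=0$ gives independent clipping. As in \cite{BSR}, the Gaussian noise acts before saturation and the saturated set is known.

We seek to recover $x$ from $S$ and the bins. Our main conclusion is that, for every $P$, \textsc{LM} remains a convex program, and that for random masks it attains the minimax rate in polynomial time (Theorems 1, 6 and 8).

\subsection{Previous Work}
Laska et al.\ \cite{Laska} introduced saturation rejection and saturation consistency. Their analysis rests on `democracy', the property that all large sets of rows of a random matrix are equally useful. Further guarantees for clipped measurements appear in \cite{FoucartLi,Abdalla,ZhaoJalali}. The cost function of \cite{BSR} is a penalized Tobit likelihood; see also \cite{JacobsonZou}. In all these works, a reading depends only on its own linear measurement.

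Without saturation, minimax rates for Poisson measurements were obtained in \cite{JRW,Rohban}, and error bounds under Poisson-Gaussian noise in \cite{Bohra}. The closest convexity results are those of Yang et al.\ \cite{Yang} for thresholded Poisson counts and of Chouzenoux et al.\ \cite{Chouzenoux} for Poisson-Gaussian noise. Both reduce to a single pixel, and our Lemma 1(a) is a routine common extension of them. For blooming, astronomers recover the flux of an isolated saturated star by summing the pixels into which it has bled \cite{Gilliland}. The harmonic vectors used below generalize that sum. We know of no earlier convexity theorem or sparse recovery guarantee under blooming.

Our overflow rule is a form of internal diffusion limited aggregation \cite{DF}, and the fluid model in our proof is the divisible sandpile \cite{LP} with random capacities. On a line, aggregation probabilities are known to be coefficients of volume polynomials \cite{PS,Postnikov,NT}, which suggested looking for a convex integral. Paninski et al.\ \cite{Paninski} used Pr\'ekopa's theorem to prove log-concavity of an integrated likelihood for a neuron model. Differentiating the Pr\'ekopa-Leindler inequality, as we do for Theorem 2, is an idea from \cite{BL}. The passage from curvature to error bounds follows \cite{Negahban}, with the penalty level of \cite{BLT}.

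Sec.\ \ref{sec:main} presents the estimator and its theory for a general sensing matrix. Sec.\ \ref{sec:random} specializes to random masks, and Sec.\ \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Main Method}\label{sec:main}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function. A vector in $\R^S$ is identified with its extension by zero to $\R^m$.

\subsection{Cost function and its properties}
For an interval $B$, let $w_B(k)=\Prob(k+\sigma Z\in B)$, where $Z$ is standard normal. If $\sigma>0$ and $B=\{y\}$, use the density $w_B(k)=\phi((y-k)/\sigma)/\sigma$ instead. Put
\[
f_B(t)=\sum_{k\ge0}w_B(k)\,\frac{e^{-t}t^k}{k!}\quad(t>0),\qquad f_B(t)=0\quad(t\le0).
\]
This is the likelihood of one pixel of intensity $t$ that cannot saturate. For $i\in S$ we \emph{define} $B_i=[\tau-1,\tau)$. Let
\begin{equation}\label{eq:lik}
\nu(\mu,u)=\mu-(I-P)^Tu,\qquad
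\tilde L(\mu)=\int_{\R_+^S}\prod_{i=1}^m f_{B_i}\big(\nu_i(\mu,u)\big)\,du .
\end{equation}
If $S$ is empty, the integral means the value at $u=0$. One may think of $u_i$ as an amount of fluid that leaves pixel $i$ and is distributed according to $P$. Our cost function is
\begin{equation}\label{eq:cost}
J(x)=\lambda\|x\|_1+L(Ax+b),\qquad L=-\log\tilde L .
\end{equation}
Given a convex set $\cX$ of admissible signals, an \textsc{LM} estimate is any $\hat x\in\cX$ with $J(\hat x)\le\inf_{\cX}J+1$.

\subsection{Theoretical Analysis}
Although the electrons are discrete and move at random, formula \eqref{eq:lik} is exact.

\medskip\noindent\textbf{Theorem 1:} For all $P,\tau,\sigma,q$, the likelihood of the data equals
\[
\Phi(\tau/\sigma)^{-m}\det(I-P_{SS})\,\tilde L(\mu),
\]
and $L$ is convex on $(0,\infty)^m$. Hence $J$ is a convex function of $x$. $\blacksquare$

\medskip
Here $\Phi(\tau/0)=1$. For the quantitative results, fix $\beta\in(0,1/2]$ and $1\le s\le n$, and put
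\[
\Lambda=\log(en/s),\quad \kappa=\frac{\beta}{144},\quad
\cM=\Big\{\mu:\ \min_i\mu_i\ge\beta\tau,\ \ \frac1m\sum_i\mu_i\le\frac\tau\beta\Big\}.
\]
Individual pixels may receive far more light than they can hold. The letters $c,C$ denote positive constants that depend only on $\beta$.

\medskip\noindent\textbf{Assumption A1:} We have $x\in\cX$, $A\cX+b\subset\cM$, $m\ge\Lambda$, and $\tau\ge C(\sigma^2+q^2+\log(em))$ for a sufficiently large $C$. $\blacksquare$

\medskip
The last condition says that the wells are deep and that photon noise dominates in a nearly full well. The curvature of $L$ is described by the space of vectors harmonic on $S$,
\[
H_S=\Big\{h\in\R^m:\ h_i=\sum_jP_{ij}h_j\ \text{ for all } i\in S\Big\}.
\]

\medskip\noindent\textbf{Definition D1:} The matrix $A$ has the \emph{harmonic restricted eigenvalue} property $\mathrm{HRE}(\varepsilon,\gamma)$, with $0<\gamma\le1$, if the following holds. For every $S$ with $|S|\le(1-\varepsilon)m$ and every $\Delta$ with $\|\Delta\|_1\le7\sqrt s\|\Delta\|_2$, there is $h\in H_S$ with $\|h\|_\infty\le1$ and $\langle h,A\Delta\rangle\ge\gamma m\|\Delta\|_2$. $\blacksquare$

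\medskip
For $P=0$ this reads $\sum_{i\notin S}|(A\Delta)_i|\ge\gamma m\|\Delta\|_2$, which is a form of democracy.

\medskip\noindent\textbf{Theorem 2:} Under A1, with probability at least $1-e^{-c\tau}$,
\[
\delta L(\mu',\mu):=L(\mu')-L(\mu)-\langle\nabla L(\mu),\mu'-\mu\rangle
\ \ge\ \langle h,\mu'-\mu\rangle-\frac{\tau}{2\kappa}\|h\|_2^2-1
\]
for all $\mu'\in\cM$ and all $h\in H_S$ with $\|h\|_\infty\le\kappa\beta/4$. $\blacksquare$

\medskip\noindent\textbf{Theorem 3:} Assume A1. Let $\varrho>0$ and $\lambda=2(2+\varrho)\sqrt{m\Lambda/(\beta\tau)}$. With probability at least $1-e^{-\varrho\Lambda}$,
\[
|\langle\nabla L(\mu),A\Delta\rangle|\le\frac\lambda2\big(\|\Delta\|_1+\sqrt s\|\Delta\|_2\big)\quad\text{for all }\Delta\in\R^n.\ \blacksquare
\]

\medskip\noindent\textbf{Theorem 4:} Assume A1 and $\mathrm{HRE}(\varepsilon,\gamma)$, and take $\lambda$ as in Theorem 3. Let $e_s(x)$ be the $\ell_1$ distance from $x$ to the $s$-sparse vectors. With probability at least $1-e^{-c\tau}-e^{-\varrho\Lambda}$, either $|S|>(1-\varepsilon)m$, or every \textsc{LM} estimate satisfies
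\[
\|\hat x-x\|_2\le\max\left\{\frac{C(2+\varrho)}{\gamma^2}\sqrt{\frac{\tau s\Lambda}{m}},\ \frac{4e_s(x)}{\sqrt s}\right\}.\ \blacksquare
\]

\medskip\noindent\textbf{Theorem 5:} Let $A\in[0,1]^{m\times n}$ and $P,\sigma,q$ be arbitrary. Suppose that $Ax_0+b\ge\beta\tau$ entrywise, that $M=\lfloor n/s\rfloor\ge2$, and that $0<\delta\le\sqrt{\beta\tau\log M/(2m)}$. For every estimator $\hat x$ there is $z\in\{0,1\}^n$ with $s$ ones such that, for the signal $x=x_0+\delta z$,
\[
\Prob\big(\|\hat x-x\|_2^2\ge s\delta^2/16\big)\ge1/7.\ \blacksquare
\]

\medskip\noindent\textbf{Observations related to the bounds:} The space $H_S$ has dimension $m-|S|$ for every $P$. In this sense a full well costs one measurement, however many pixels it contaminates. In \cite{BSR} all the curvature comes from the unsaturated readings. Here the unobserved overflow could explain a change in those readings, so the proof also draws curvature from the full wells. The gradient bound in \cite{BSR} has a large constant attached to the saturated measurements. Theorem 3 has none, because it uses the fact that the gradient is a conditional expectation of the gradient of an ideal sensor. Which alternative of Theorem 4 applies can be read from the data.

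\subsection{Computation}
We count arithmetic operations. An evaluation of one of the univariate functions $f_B$, or a Euclidean projection onto $\cX$, counts as one operation. Let $R_P$ be the sum of the entries of $(I-P)^{-1}$.

\medskip\noindent\textbf{Theorem 6:} Let $\cX$ be a polytope of diameter $D$ with $A\cX+b\subset\cM$, and let $\beta\tau\ge2$.
\begin{enumerate}
\item[(a)] A randomized algorithm finds an \textsc{LM} estimate with probability at least $1-\delta$, in a number of operations polynomial in $m,n,\tau,\lambda,D,\log R_P$ and $\log(1/\delta)$.
\item[(b)] Suppose instead that $\sigma=0$ and that the converter reports only $\min(N_i,\tau/2)$. Then minimizing the exact penalized negative log-likelihood over $\cX$ to within $1$ is NP-hard. This holds with $\beta=1/8$, with $\tau$, $D$ and $R_P$ polynomial in $n$, and with overflow confined to disjoint pairs of pixels. $\blacksquare$
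\end{enumerate}
Part (b) is a worst-case statement. It shows that part (a) depends on knowing which wells are full.

\section{Results for Random Masks}\label{sec:random}
In this section $P$ is arbitrary but is fixed before $A$ is drawn. Constants may also depend on $\varepsilon$. They never depend on $P$.

\medskip\noindent\textbf{Theorem 7:} Let $\varepsilon\in(0,1)$, and let the entries of $A$ be independent and uniform on $[0,1]$. There is $\gamma=\gamma(\varepsilon)>0$ such that, if $m\ge Cs\Lambda$, then $\mathrm{HRE}(\varepsilon,\gamma)$ holds with probability at least $1-Ce^{-cm}$. The same is true for entries uniform on $\{0,1\}$ when $\varepsilon\ge\varepsilon_0$, where $\varepsilon_0<1$ is an absolute constant. $\blacksquare$

\medskip\noindent\textbf{Theorem 8:} Let $\beta+\varepsilon<1$ and $b=\beta\tau\mathbf 1$. Let the entries of $A$ be independent and uniform on $[0,1]$, and put
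\[
\cX=\Big\{x\ge0:\ \frac1m\sum_i(Ax+b)_i\le(1-\varepsilon)\tau\Big\}.
\]
Suppose that $m\ge Cs\Lambda$ and $\tau\ge C(\sigma^2+q^2+\log(em))$. With probability at least $1-Ce^{-cm}$ over $A$, the following statements hold.
\begin{enumerate}
\item[(a)] For each $s$-sparse $x\in\cX$, with probability at least $0.99$, the \textsc{LM} estimate with $\varrho=5$ satisfies
\[
\|\hat x-x\|_2^2\le C\,\frac{\tau s\log(en/s)}{m}.
\]
Moreover $\cX$ has diameter at most $6\tau$, so Theorem 6(a) computes the estimate in polynomial time.
\item[(b)] If $n\ge2s$ and $m\tau\ge s^2\Lambda$, then for every estimator there is an $s$-sparse $x\in\cX$ whose squared error is at least $c\,\tau s\log(en/s)/m$ with probability at least $1/7$.
\item[(c)] There is an overflow matrix for which every signal with $\frac1m\sum_i\mu_i\ge(1+\varepsilon)\tau$ saturates all $m$ pixels with probability at least $0.99$. $\blacksquare$
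\end{enumerate}

\noindent\textbf{Discussion:} The proof of (b) applies even to an estimator that sees the ideal counts $K$. Saturation, blooming, Gaussian noise and quantization together therefore cost only a constant factor in minimax error. By (c), no guarantee valid for all $P$ can extend to exposures a fixed factor above the capacity of the array. The extra condition in (b) says that the rate is at most $\tau^2/s$, which is the order of the energy of the brightest flat $s$-sparse signal in $\cX$.

\section{Conclusion}\label{sec:concl}
We have shown that likelihood maximization remains convex, tractable and rate optimal for a photon-counting sensor whose saturated pixels overflow into one another. Convexity holds for all parameter values. The error bounds need dominant photon noise and a lower bound on the intensities, and our proof gives a constant $\gamma$ that is exponentially small in $1/\varepsilon$. The model assumes a known Markovian overflow rule. The algorithm is polynomial but was not designed for speed, and we report no experiments. Estimating $P$ from the data, and finding the sharp dependence on $\varepsilon$, remain open.

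\section{Appendix}
We use the following published results.

\medskip\noindent\textbf{Theorem T1} (Pr\'ekopa-Leindler; see \cite{Gardner}). Let $0<\theta<1$, and let $F_0,F_1,G\ge0$ be integrable on $\R^d$. If $G((1-\theta)u+\theta u')\ge F_0(u)^{1-\theta}F_1(u')^\theta$ for all $u,u'$, then $\int G\ge(\int F_0)^{1-\theta}(\int F_1)^\theta$. In particular, marginals and convolutions of log-concave functions are log-concave.

\medskip\noindent\textbf{Theorem T2} (random time change; \cite[Ch.\ 6, Thm.\ 4.1]{EK}). Let $Y_1,\dots,Y_m$ be independent unit-rate Poisson processes, and let $\chi_j\ge0$ be bounded functions on $\mathbb Z_+^m$. The equations $N_j(t)=Y_j(\int_0^t\chi_j(N(r))\,dr)$ have a unique solution. It is the Markov chain that starts at $0$ and jumps from $N$ to $N+e_j$ at rate $\chi_j(N)$.

\medskip\noindent\textbf{Theorem T3} (log-concave integration, after rounding; \cite{LV}). Let $F:\R^d\to[0,1]$ be log-concave, zero outside a given ball of radius $R$, and at least $\alpha$ on a given ball of radius $r$. Then $\int F$ can be computed within a factor $1\pm\delta$, with failure probability $\delta'$. The number of evaluations and operations is polynomial in $d$, $1/\delta$, $\log(R/r)$, $\log(1/\alpha)$ and $\log(1/\delta')$.

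\medskip\noindent\textbf{Theorem T4} (Rudelson and Vershynin). Let $X\in\R^m$ have independent coordinates, and let $\Pi$ be an orthogonal projection of rank $d$. The following hold with absolute constants.
(i) If the coordinates have densities at most $K_0$, then $\Pi X$ has density at most $(CK_0)^d$ \cite{RV15}.
(ii) If they have mean $0$, variance $1$ and sub-Gaussian norm at most $K_0$, then $\Prob(|\|\Pi X\|_2-\sqrt d|>t)\le2e^{-ct^2/K_0^4}$ \cite{RV13}.

\subsection{The likelihood of one pixel}
\textbf{Lemma 1:} Let $B$ be an interval, possibly a point or a half-line, with $f_B\not\equiv0$.
\begin{enumerate}
\item[(a)] The function $f_B$ is log-concave on $\R$, and is smooth and positive on $(0,\infty)$.
\item[(b)] Under A1, if $B\subset[\beta\tau/2,\tau)$ has length at most $q+1$, then $-(\log f_B)''\ge\kappa/\tau$ on $[\beta\tau/4,3\tau]$.
\end{enumerate}
\textbf{Proof:} (a) The sequence $w=w_B$ is bounded, which gives smoothness. By T1 it is the restriction of a log-concave function, so $w(j+1)w(k)\ge w(j)w(k+1)$ for $j<k$. Fix $t>0$. Let $p_k\propto w(k)t^k/k!$ be a probability distribution, with mean $\bar k$ and variance $v$. Differentiation gives
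\begin{equation}\label{eq:curv}
-(\log f_B)''(t)=(\bar k-v)/t^2 .
\end{equation}
Put $a_k=(k+1)p_{k+1}$. Then $a_jp_k\ge a_kp_j$ for $j<k$, and hence
\[
0\le\frac12\sum_{j,k}(k-j)(a_jp_k-a_kp_j)=\bar k^2-\sum_kk(k-1)p_k=\bar k-v .
\]

(b) Let $k_0=\lfloor\beta\tau/2\rfloor$. For $k<k_0$ we have $w(k+1)\ge w(k)$, so $a_k\ge tp_k$. Thus $\bar k\ge t\sum_{k<k_0}p_k$. Also $\bar k\ge k_0\sum_{k\ge k_0}p_k$. Therefore $\bar k\ge\min(t,k_0)/2\ge\beta\tau/8$.

We claim that $v\le C(\sigma+q+1)^2$. If $\sigma=0$, then $p$ is supported in $B$ and this is clear. If $\sigma>0$, then $w(k+1)/w(k)$ is a weighted average of $\exp((z-k-\frac12)/\sigma^2)$ over $z\in B$. The ratios $R_k=p_{k+1}/p_k$ therefore satisfy
\[
R_{k+j}\le R_k\,e^{(q+1-j)/\sigma^2}\le R_k\,e^{-1/\sigma}\qquad\text{for } j\ge j_0:=\lceil q+1+\sigma\rceil .
\]
Beyond distance $j_0+1$ from a mode of $p$, each further step away thus multiplies $p_k$ by at most $e^{-1/\sigma}$. On either side, the overshoot beyond this distance is stochastically dominated by a geometric variable with that ratio. Its second moment is $O(\sigma^2+1)$, which proves the claim. By A1, $v\le\beta\tau/16$, and \eqref{eq:curv} is at least $\beta/(144\tau)$. $\blacksquare$

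\medskip
If the values $K_i+\eta_i$ are clipped and quantized independently, with no conditioning on $\eta$, the likelihood is $\prod_if_{B_i}(\mu_i)$ with half-lines as the bins of the clipped readings. Part (a) thus already settles the convexity question as posed in \cite{BSR}.

\subsection{Proof of Theorem 1: Exact likelihood and convexity}
\subsubsection{A time change}
Given $\eta$, well $i$ is full exactly when it holds $c_i=\lceil\tau-\eta_i\rceil\ge1$ electrons. Suppose that the current set of full wells is $F$. Electrons then pass through these wells at the expected rates
\[
u^F=\sum_{k\ge0}(P_{FF}^T)^k\mu_F=(I-P_{FF})^{-T}\mu_F\in\R_+^F .
\]
They come to rest in a well $j\notin F$ at rate $\mu_j+\sum_{i\in F}u_i^FP_{ij}=\nu_j(\mu,u^F)$. For $j\in F$ the rate is $0=\nu_j(\mu,u^F)$. So $N(t)$ is the Markov chain with these jump rates.

Realize this chain as in T2, with the $Y_j$ independent of $\eta$. Let $F(t)$ be the full set at time $t$, and put
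\[
u^*=\int_0^1u^{F(t)}\,dt,\qquad\nu^*=\nu(\mu,u^*).
\]
Since $\nu$ is affine in $u$, we have $N_j(1)=Y_j(\nu_j^*)$.

Let $\Gamma_i$ be the time of the $c_i$-th jump of $Y_i$. The argument of $Y_i$ stops increasing when it reaches $\Gamma_i$. Hence $S=\{i:\nu_i^*=\Gamma_i\}$. Since $F(t)\subset S$, the vector $u^*$ solves
\begin{equation}\label{eq:lcp}
u\ge0,\qquad\nu(\mu,u)\le\Gamma,\qquad u_i>0\ \Rightarrow\ \nu_i(\mu,u)=\Gamma_i .
\end{equation}
This system has only one solution. Indeed, let $u,u'$ be solutions and put $d=u-u'$. If $d_i>0$, then $\nu_i(\mu,u)=\Gamma_i\ge\nu_i(\mu,u')$, that is, $d_i\le(P^Td)_i$. The positive part of $d$ therefore satisfies $d_+\le P^Td_+\le(P^T)^kd_+\to0$. So $u\le u'$, and equality follows by symmetry.

\subsubsection{The likelihood}
Write $\Phi_0=\Phi(\tau/\sigma)$. For $k\ge0$, the event $c_i=k+1$ is the event $k+\eta_i\in[\tau-1,\tau)$. The $(k+1)$-st jump time of $Y_i$ has density $e^{-t}t^k/k!$. Hence $\Gamma_i$ has density $f_{[\tau-1,\tau)}/\Phi_0$.

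Fix a set $S_0$. Define $u\in\R^{S_0}$ by $\nu_i(\mu,u)=\Gamma_i$ for $i\in S_0$. This is an affine change of variables with Jacobian $\det(I-P_{S_0S_0})>0$. By uniqueness in \eqref{eq:lcp}, we have $S=S_0$ if and only if $u\ge0$ and $\nu_j(\mu,u)<\Gamma_j$ for all $j\notin S_0$. In that case $u=u^*$.

The pairs $(Y_j,\eta_j)$, $j\notin S_0$, are independent of each other and of $u$. Given $u\ge0$, the event $Y_j(\nu_j(\mu,u))+\eta_j\in B_j$ has probability (or density) $f_{B_j}(\nu_j(\mu,u))/\Phi_0$. It implies $\nu_j(\mu,u)<\Gamma_j$, because $B_j\subset(-\infty,\tau)$. The joint density of the data and $u^*$ is therefore
\begin{equation}\label{eq:joint}
\Phi_0^{-m}\det(I-P_{SS})\,F_\mu(u),\qquad F_\mu(u):=\mathbf 1\{u\ge0\}\prod_{i=1}^mf_{B_i}(\nu_i(\mu,u)).
\end{equation}
Integration over $u$ gives the stated likelihood.

The function $F_\mu$ is bounded, and is positive for small $u\ge0$. Where it is positive,
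\begin{equation}\label{eq:support}
0\le u\le(I-P_{SS})^{-T}\mu_S,\qquad\|\nu(\mu,u)\|_1\le\|\mu\|_1 .
\end{equation}
This is because $\nu>0$ there, $(I-P_{SS})^{-1}$ is entrywise non-negative, and $P$ is substochastic. Thus $0<\tilde L<\infty$. By Lemma 1(a), $F_\mu(u)$ is jointly log-concave in $(\mu,u)$. By T1, $\tilde L$ is log-concave. $\blacksquare$

\subsubsection{Derivatives}
Given $K=k$, the creation times are independent and uniform. The conditional probability or density $Q(k)$ of the data thus does not depend on $\mu$. It is bounded in $k$; in the case of a density, it is at most $\prod_{j\notin S}\sum_lw_{B_j}(l)/\Phi_0$. So the likelihood also equals $\sum_kQ(k)\prod_ie^{-\mu_i}\mu_i^{k_i}/k_i!$. Both expressions are continuous in $\mu$, so for almost all data they agree for all $\mu$. Termwise differentiation shows that $L$ is smooth and that
\begin{equation}\label{eq:score}
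\partial_iL(\mu)=1-\frac{\E_\mu[K_i\mid\text{data}]}{\mu_i},\qquad
0\le\partial_i^2L(\mu)\le\frac{\E_\mu[K_i\mid\text{data}]}{\mu_i^2}=\frac{1-\partial_iL(\mu)}{\mu_i}.
\end{equation}

\subsection{Proof of Theorem 2: Restricted strong convexity}
\subsubsection{A good event}
Let $G=(\beta\tau/2,2\tau)^m$, and for $\bar\mu\in\cM$ define
\[
p(\bar\mu)=\frac1{\tilde L(\bar\mu)}\int F_{\bar\mu}(u)\,\mathbf 1\{\nu(\bar\mu,u)\notin G\}\,du .
\]
By \eqref{eq:joint}, at the true intensity we have $p(\mu)=\Prob(\nu^*\notin G\mid\text{data})$.

For $i\in S$ we have $\nu_i^*=\Gamma_i$, and for $i\notin S$ we have $\beta\tau\le\mu_i\le\nu_i^*<\Gamma_i$. So $\nu^*\in G$ whenever all $\Gamma_i$ lie in $(\tau/2,2\tau)$. The Poisson and Gaussian tail bounds, with $\sigma^2\le\tau$, give
\[
\E\,p(\mu)\le m\,\Prob\big(Y_1(\tau/2)+\eta_1\ge\tau\big)+m\,\Prob\big(Y_1(2\tau)+\eta_1<\tau\big)\le Cme^{-c\tau}.
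\]
Similarly, $K_i+\eta_i\ge3\beta\tau/4$ for all $i$, except with probability $Cme^{-c\tau}$. A well that never fills keeps its own electrons, so $N_i\ge K_i$ for $i\notin S$. Also $q\le\beta\tau/4$. By Markov's inequality and $\tau\ge C\log(em)$, with probability at least $1-e^{-c\tau}$,
\begin{equation}\label{eq:good}
m\tau\,p(\mu)\le1\qquad\text{and}\qquad B_i\subset[\beta\tau/2,\tau)\ \text{ for all } i .
\end{equation}
The rest of the proof is deterministic and assumes \eqref{eq:good}.

\subsubsection{A pointwise inequality}
Fix $\mu'$ and $h$ as in the theorem. Let $V_i=-\log f_{B_i}$, and for $a,z>0$ let
\[
D_i(a,z)=V_i(a)-V_i(z)-V_i'(z)(a-z)\ge0 .
\]
If $z\in(\beta\tau/2,2\tau)$, then Lemma 1(b) gives $V_i''\ge\kappa/\tau$ on $[z-\beta\tau/4,z+\beta\tau/4]$. Since $|h_i|\le\kappa\beta/4$, the convex function $a\mapsto D_i(a,z)-h_i(a-z)$ attains its minimum over $(0,\infty)$ in that interval. There it is at least $\kappa(a-z)^2/(2\tau)-h_i(a-z)$. Hence
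\begin{equation}\label{eq:one}
D_i(a,z)\ge h_i(a-z)-\tau h_i^2/(2\kappa)\qquad\text{for all } a>0 .
\end{equation}

Let $0<\theta<1$ and $\mu_\theta=(1-\theta)\mu+\theta\mu'$. Take $u,u'$ with $F_\mu(u)F_{\mu'}(u')>0$, and put
\[
u_\theta=(1-\theta)u+\theta u',\quad\nu=\nu(\mu,u),\quad\nu'=\nu(\mu',u'),\quad z=\nu(\mu_\theta,u_\theta)=(1-\theta)\nu+\theta\nu' .
\]
The vector $(I-P)h$ vanishes on $S$, and $u',u_\theta$ are supported on $S$. The overflow therefore cancels:
\[
\langle h,\nu'-z\rangle=(1-\theta)\langle h,\mu'-\mu\rangle .
\]
Put $E_\theta=(1-\theta)\langle h,\mu'-\mu\rangle-\tau\|h\|_2^2/(2\kappa)$. We claim that
\begin{equation}\label{eq:sum}
\sum_iD_i(\nu_i',z_i)\ge E_\theta-m\tau\,\mathbf 1\{z\notin G\}.
\end{equation}
If $z\in G$, this is the sum of the inequalities \eqref{eq:one}. Otherwise the right side is non-positive, since \eqref{eq:support} gives $\langle h,\nu'-z\rangle\le(\kappa\beta/4)(2m\tau/\beta)\le m\tau$.

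\subsubsection{Integration}
For each $i$,
\[
(1-\theta)V_i(\nu_i)+\theta V_i(\nu_i')-V_i(z_i)=(1-\theta)D_i(\nu_i,z_i)+\theta D_i(\nu_i',z_i)\ge\theta D_i(\nu_i',z_i).
\]
Together with \eqref{eq:sum}, this gives
\[
F_\mu(u)^{1-\theta}F_{\mu'}(u')^\theta\le F_{\mu_\theta}(u_\theta)\exp\big(-\theta E_\theta+\theta m\tau\,\mathbf 1\{\nu(\mu_\theta,u_\theta)\notin G\}\big).
\]
The right side depends on $u,u'$ only through $u_\theta$. By T1,
\[
\tilde L(\mu)^{1-\theta}\tilde L(\mu')^\theta\le e^{-\theta E_\theta}\,\tilde L(\mu_\theta)\big(1+(e^{\theta m\tau}-1)\,p(\mu_\theta)\big).
\]
Taking logarithms and dividing by $\theta$, we get
\[
L(\mu')-L(\mu)-\frac{L(\mu_\theta)-L(\mu)}\theta\ge E_\theta-\frac{e^{\theta m\tau}-1}\theta\,p(\mu_\theta).
\]
Let $\theta\downarrow0$. The functions $F_{\mu_\theta}$ are uniformly bounded, are supported in a fixed bounded set, and converge to $F_\mu$ almost everywhere. The complement of $G$ is closed. The reverse Fatou lemma thus gives $\limsup p(\mu_\theta)\le p(\mu)$. We conclude that $\delta L(\mu',\mu)\ge E_0-m\tau\,p(\mu)\ge E_0-1$. $\blacksquare$

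\subsection{Proof of Theorem 3: Bound on the gradient}
Let $g=-A^T\nabla L(\mu)$. By \eqref{eq:score}, $g_j=\E[\xi_j\mid\text{data}]$, where $\xi_j=\sum_iA_{ij}(K_i-\mu_i)/\mu_i$. Put $v^2=m/(\beta\tau)$. For $|\theta|\le\beta\tau$,
\[
\log\E e^{\theta\xi_j}=\sum_i\mu_i\big(e^{\theta A_{ij}/\mu_i}-1-\theta A_{ij}/\mu_i\big)\le\theta^2v^2 .
\]
Take $\theta=\sqrt\Lambda/v$, which is at most $\beta\tau$ by A1. Note that $\lambda/2=(2+\varrho)v\sqrt\Lambda$. Jensen's inequality and the bound $t_+^2\le\theta^{-2}e^{\theta t}$ give
\[
\E\sum_j(|g_j|-\lambda/2)_+^2\le2n\theta^{-2}e^{\theta^2v^2-\theta\lambda/2}=\frac{2nv^2}\Lambda e^{-(1+\varrho)\Lambda}\le sv^2e^{-\varrho\Lambda}.
\]
With probability at least $1-e^{-\varrho\Lambda}$, the sum is at most $sv^2$. The Cauchy-Schwarz inequality then gives $|\langle g,\Delta\rangle|\le\frac\lambda2\|\Delta\|_1+v\sqrt s\|\Delta\|_2$, and $v\le\lambda/2$. $\blacksquare$

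\subsection{Proof of Theorem 4: Upper bound on the reconstruction error}
Work on the events of Theorems 2 and 3, and suppose that $|S|\le(1-\varepsilon)m$. Put
\[
\kappa'=\frac{\kappa\beta^2}8,\qquad r=\max\Big\{\frac{10\tau\lambda\sqrt s}{\kappa'\gamma^2m},\ \frac{4e_s(x)}{\sqrt s}\Big\}.
\]
This is the claimed bound, and it satisfies $\lambda\sqrt s\,r\ge2$.

Suppose that $\|\hat x-x\|_2>r$. Choose $x'=x+\Delta$ on the segment from $x$ to $\hat x$ with $\|\Delta\|_2=r$, and let $\mu'=Ax'+b\in\cM$. By convexity, $J(x')\le J(x)+1$. Splitting the coordinates according to the $s$ largest entries of $x$ gives
\[
\|x\|_1-\|x'\|_1\le2\sqrt s\,r-\|\Delta\|_1+2e_s(x)\le\tfrac52\sqrt s\,r-\|\Delta\|_1 .
\]
With Theorem 3, we obtain
\begin{equation}\label{eq:basic}
\delta L(\mu',\mu)+\tfrac\lambda2\|\Delta\|_1\le3\lambda\sqrt s\,r+1\le\tfrac72\lambda\sqrt s\,r .
\end{equation}
Since $\delta L\ge0$, it follows that $\|\Delta\|_1\le7\sqrt s\,r$.

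By D1 there is $h_0\in H_S$ with $\|h_0\|_\infty\le1$ and
\[
\gamma mr\le\langle h_0,A\Delta\rangle\le\|\mu'-\mu\|_1\le2m\tau/\beta .
\]
So $t=\kappa'\gamma r/\tau$ is at most $\kappa\beta/4$, and Theorem 2 applies to $h=th_0$. As $\kappa'\le\kappa$,
\[
\delta L(\mu',\mu)\ge t\gamma mr-\frac{\tau mt^2}{2\kappa}-1\ge\frac{\kappa'\gamma^2mr^2}{2\tau}-\frac12\lambda\sqrt s\,r .
\]
Comparison with \eqref{eq:basic} gives $r\le8\tau\lambda\sqrt s/(\kappa'\gamma^2m)$. This contradicts the definition of $r$. $\blacksquare$

\subsection{Proof of Theorem 5: Lower bound on the reconstruction error}
Take $s$ disjoint blocks of $M$ coordinates. Let $z$ have a single one in each block, at independent uniform positions $Z_1,\dots,Z_s$. Then $\mu_i\ge\beta\tau$ and $\operatorname{Var}\mu_i\le s\delta^2/4$. The Kullback-Leibler divergence of $\mathrm{Poisson}(a)$ from $\mathrm{Poisson}(a')$ is at most $(a-a')^2/a'$. The mutual information between $z$ and $K$ therefore satisfies
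\[
\mathcal I(z;K)\le\sum_i\frac{\operatorname{Var}\mu_i}{\E\mu_i}\le\frac{ms\delta^2}{4\beta\tau}\le\frac{s\log M}8 .
\]
The data depend on $z$ only through $K$. In block $l$, let $\hat Z_l$ be the position $j$ for which $\delta e_j$ is nearest to $\hat x-x_0$. Let $\bar p$ be the average of $\Prob(\hat Z_l=Z_l)$ over $l$. Independence of the $Z_l$, data processing, and convexity of the binary divergence $\mathrm{kl}$ give
\[
\mathrm{kl}(\bar p,1/M)\le\frac1s\sum_l\mathcal I(Z_l;\hat Z_l)\le\frac{\log M}8 .
\]
On the other hand, $\mathrm{kl}(3/4,1/M)>(\log M)/8$. For $M=2$ the left side exceeds $0.13$, and for $M\ge3$ it is at least $\frac34\log M-0.57$. Hence $\bar p\le3/4$.

The expected fraction of wrong blocks is thus at least $1/4$, so this fraction is at least $1/8$ with probability at least $1/7$. Each wrong block contributes at least $\delta^2/2$ to the squared error. The claim holds on average over $z$, and hence for some $z$. $\blacksquare$

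\subsection{Proof of Theorem 6: Computation}
(a) Here `polynomial' refers to the parameters in the theorem. Let $T=m\tau/\beta+1$, so that $\cM\subset[2,T-1]^m$. Rescale each $w_{B_i}$ to have maximum $1$ on the non-negative integers. This changes $L$ by a constant. The maximum is attained at some $k_i\le\tau+1$, so
\[
e^{-t}t^{k_i}/k_i!\le f_{B_i}(t)\le1 .
\]

Let $\mu\in[1,T]^m$. The log-concave function $F_\mu$ is at most $1$. By \eqref{eq:support}, it vanishes unless $\|u\|_1\le TR_P$. For $u\in[0,1/2]^S$, every $\nu_i$ lies in $[1/2,T+m]$, so $-\log F_\mu(u)$ is polynomially bounded. Two things follow. First, $|L|$ is polynomially bounded on $[1,T]^m$. Second, T3 evaluates $L$ there to any inverse-polynomial accuracy in polynomial time.

By convexity, $\nabla L$ is polynomially bounded on $[3/2,T-1/2]^m$. By \eqref{eq:score}, so are the derivatives $\partial_i^2L$. Finite differences therefore give $\nabla L$ on $\cM$ to any inverse-polynomial accuracy. Run the projected subgradient method on $J$ for $N$ steps, using approximate subgradients of norm at most $G_0$ and error at most $1/(2D)$. The average iterate is within $G_0D/\sqrt N+1/2$ of the minimum. Take $N=\lceil4G_0^2D^2\rceil$, and apply a union bound over the calls to T3.

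(b) We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Schaefer}. An instance asks for $t\in\{0,1\}^d$ satisfying given equations $t_i+t_j+t_k=1$. Let $\tau$ be a multiple of $8$, and let $\cX$ consist of the vectors $(x,x')=(\tau t,\tau(\mathbf 1-t))$ with $t\in[0,1]^d$ satisfying these equations. This polytope contains the point with $t=\frac13\mathbf 1$, and the $\ell_1$ norm is constant on it.

For each variable $j$, use two pixels. The first overflows into the second, and the overflow of the second is lost. Their intensities are
\[
\frac\tau8+x_j+\frac38x_j'=\frac\tau2+\frac{5\tau}8t_j,\qquad\frac\tau8+\frac18x_j'=\frac\tau4-\frac\tau8t_j .
\]
Let their readings be $\tau/2$ and $\tau/4$. In terms of their counts $K,K'$, this is the event
\[
K\ge\tau/2,\qquad K'+(K-\tau)_+=\tau/4 .
\]

If $t_j\in\{0,1\}$, the event occurs when $K$ and $K'$ equal their means. So it has probability at least $c/\tau$. If $t_j\in[1/3,2/3]$, the two means are at most $11\tau/12$ and $5\tau/24$. The event requires $K>\tau$ or $K'=\tau/4$, so it has probability at most $2e^{-c\tau}$.

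A satisfying assignment thus has negative log-likelihood at most $d\log(\tau/c)$. A point with some $t_j\in[1/3,2/3]$ has negative log-likelihood at least $c\tau-\log2$. Take $\tau=Cd^2$. If the instance is satisfiable, then at any point within $1$ of the minimum, every $t_j$ is at distance less than $1/3$ from $\{0,1\}$. Rounding changes the left side of each equation by less than $1$, and so gives a satisfying assignment. $\blacksquare$

\subsection{Proof of Theorem 7: Random masks}
Let $\tilde A=A-\frac12\mathbf 1\mathbf 1^T$. Put $\alpha=\varepsilon/4$ in the uniform case. In the binary case it suffices to treat $\varepsilon=\varepsilon_0$, and we put $\alpha=1-\varepsilon_0$. Let $\mathcal W$ be the family of subspaces
\[
W=H_S^\perp+\R^E+\R\mathbf 1,\qquad|S|\le(1-\varepsilon)m,\quad|E|=\lceil\alpha m\rceil .
\]
Deleting the $k$ largest entries of a vector $a$ leaves Euclidean norm at most $\|a\|_1/\sqrt k$. By this fact and duality,
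\begin{equation}\label{eq:dual}
\max_{h\in H_S,\ \|h\|_\infty\le1}\langle h,A\Delta\rangle=\min_{w\in H_S^\perp}\|A\Delta-w\|_1\ge\sqrt{\alpha m}\,\min_{W\in\mathcal W}\dist(\tilde A\Delta,W).
\end{equation}

We first find $\rho\in(0,1)$ and $c_1>0$ such that every fixed unit vector $v$ satisfies
\begin{equation}\label{eq:fixed}
\Prob\Big(\min_{W\in\mathcal W}\dist(\tilde Av,W)\le\rho\sqrt m\Big)\le2e^{-c_1m}.
\end{equation}
In the uniform case, each $W$ has codimension $d\ge\varepsilon m/2$ once $\varepsilon m\ge8$. By T4(i) with rank one, the independent coordinates of $\tilde Av$ have bounded densities. Apply T4(i) again to the projection onto $W^\perp$. A $d$-dimensional ball of radius $\rho\sqrt m$ has volume at most $(2\pi e\rho^2m/d)^{d/2}$. So the probability for one $W$ is at most $(C\rho/\sqrt\varepsilon)^d$, which is at most $e^{-3m}$ for small $\rho=\rho(\varepsilon)$. Since $|\mathcal W|\le4^m$, \eqref{eq:fixed} follows.

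In the binary case, each $W$ has codimension at least $m/2$ when $\alpha$ is small. Applied to $2\tilde Av$, T4(ii) bounds the probability for one $W$ by $2e^{-cm}$, with $\rho=1/4$ and an absolute constant $c$. Also $|\mathcal W|\le\exp(C\alpha\log(1/\alpha)m)$ with an absolute constant $C$. So \eqref{eq:fixed} holds for a small absolute constant $\alpha$.

Next let $\zeta>0$ be small and $s'=\min(n,\lceil49s/\zeta^2\rceil)$. On each support of size $s'$, take a $\zeta$-net of the unit sphere. For $m\ge Cs\Lambda$, these nets have at most $\binom n{s'}(3/\zeta)^{s'}\le e^{c_1m/2}$ points in total. By \eqref{eq:fixed}, with probability at least $1-2e^{-c_1m/2}$, every net point $v$ has $\min_W\dist(\tilde Av,W)>\rho\sqrt m$. The norm bound for sub-Gaussian matrices \cite[Thm.\ 4.4.5]{Vershynin} and a union bound give an absolute constant $C_0$ such that, with probability at least $1-2e^{-m}$, every $m\times s'$ submatrix of $\tilde A$ has norm at most $C_0\sqrt m$. Choose $\zeta=\rho/(6C_0)$.

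Let $\|\Delta\|_2=1$ and $\|\Delta\|_1\le7\sqrt s$. Split $\Delta$ into blocks $\Delta_0,\Delta_1,\dots$ of $s'$ entries, in order of decreasing magnitude. Then $\sum_{l\ge1}\|\Delta_l\|_2\le\zeta$: the sum is empty if $s'=n$, and is at most $\|\Delta\|_1/\sqrt{s'}$ otherwise. So $\Delta_0$ is within $2\zeta$ of a net point $v$ on the same support, and
\[
\|\tilde A(\Delta-v)\|_2\le3C_0\zeta\sqrt m=\rho\sqrt m/2 .
\]
By \eqref{eq:dual}, $\mathrm{HRE}(\varepsilon,\gamma)$ holds with $\gamma=\rho\sqrt\alpha/2$. $\blacksquare$

\subsection{Proof of Theorem 8: The minimax rate}
By Theorem 7 and Hoeffding's inequality, with the stated probability $A$ satisfies $\mathrm{HRE}(\varepsilon/2,\gamma)$ and all its column averages are at least $1/3$. Then $\|x\|_1\le3\tau$ on $\cX$, which bounds the diameter. Assumption A1 holds for every $x\in\cX$.

(a) A full well holds at least $\tau-\eta_i$ electrons, so $\tau|S|\le\sum_iK_i+\sum_i|\eta_i|$. The first sum is Poisson with mean at most $(1-\varepsilon)m\tau$. The second has mean at most $2m\sigma\le2m\sqrt\tau$. Since $\tau\ge C$, we have $|S|\le(1-\varepsilon/2)m$ with probability at least $0.999$. Now apply Theorem 4, noting that $e^{-5}<0.007$.

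(b) Apply Theorem 5 with $x_0=0$ and $\delta^2=c\tau\Lambda/m$. This is allowed for small $c$, because $\log M$ is comparable to $\Lambda$ when $n\ge2s$. The signals $\delta z$ have mean intensity at most $\beta\tau+s\delta\le(\beta+\sqrt c)\tau$. So they lie in $\cX$ when $c$ is small.

(c) Take $P=(1-\zeta)\mathbf 1\mathbf 1^T/m$ with $\zeta=1/(400m^2\tau)$. As in (a), with probability at least $0.995$,
\[
\sum_ic_i\le(1+\varepsilon/2)m\tau\le\sum_iK_i .
\]
While some well is not full, a new electron is lost with probability at most $m\zeta$. With probability at least $0.995$, no such loss occurs among the first $\lfloor2m\tau\rfloor$ electrons. When both events hold, every well fills. $\blacksquare$

\end{document}
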